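\documentclass[english,twocolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nospace]{cite}

\DeclareMathAlphabet\mathbfcal{OMS}{cmsy}{b}{n}
\def\T{\mathsf{T}}
\newcommand*{\diag}[1]{\mathsf{diag}\left\{#1\right\}}
\newcommand*{\col}[1]{\mathsf{col}\left\{#1\right\}}
\newcommand*{\mah}[1]{\mathsf{m}\{#1\}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
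\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\av}{\bar{\boldsymbol{\xi}}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\Hc}{\mathbf{H}_{\mathrm{col}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{On the Stability Threshold of Distributed Filters with Scalar Weights and Constant Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the simplest distributed filters, each agent corrects its estimate with a constant gain and then averages once with its neighbours using scalar weights. Talebi, Werner, Gupta, and Huang stated that such a filter can be stabilized under the conditions of centralized filtering. This statement is shown to be false in general and is replaced with a threshold theorem. Every primitive stochastic weight matrix is assigned an explicit number $\gamma>1$. For each linear time-invariant system whose Mahler measure, the product of the moduli of its unstable eigenvalues, is below $\gamma$, stabilizing gains exist if and only if the system is collectively detectable. The threshold depends on neither the state dimension nor the sensors. For reversible weights without negative eigenvalues, $\gamma$ is found in closed form and is exact: at each Mahler measure from $\gamma$ upwards, some observable system admits no stabilizing constant gains. A threshold above one, not claimed to be exact, is also obtained for unknown time-varying weights whose products over windows of fixed length are uniformly positive.
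\end{abstract}

\section{Introduction}

Sensor networks and other multi-agent systems often have to track a state that no single agent can observe. Sending all observations to a fusion centre solves this problem whenever the system is collectively detectable, but makes the network dependent on that centre. Diffusion filters~\cite{Cattivelli} offer an economical alternative, where each agent corrects its own estimate, broadcasts the result once, and takes a weighted average of what it receives. It is natural to ask how much of the centralized stability theory survives in this structure.

Collective observability or detectability is known to suffice for richer structures. These exchange covariance matrices~\cite{Battistelli,Qian}, add internal states~\cite{Park}, weight different parts of the state differently~\cite{Mitra}, or communicate several times per sample~\cite{Wang}. Related designs cover switching networks~\cite{Liu,MitraAge}, and exact solvability conditions have recently been given for observers with one coupling gain per Jordan block~\cite{Fattore}. Less is known for scalar weights and constant gains. The closest work is that of Khan and Jadbabaie~\cite{Khan}, who pointed out that such estimators have a limited tracking capacity. Their capacity is a sufficient bound on the norm of the state evolution matrix. It depends on the sensors and is shown to exceed one when a single round of observations determines the state. Other sufficient conditions ask for detectability of a Markov jump system~\cite{Matei} or, with additional matrix couplings, for feasibility of a nonlinear matrix inequality~\cite{Zhao}. The last work leaves explicit criteria and necessary conditions to future research. In contrast, \cite[Theorem~1]{Talebi} asserts that detectability and stabilizability alone yield stabilizing gains, for any primitive weights.

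In what follows, the filter of~\cite{Talebi} is studied with its structure and the form of its gains unchanged. The assertion just quoted turns out to fail already for two agents and a scalar state. Theorem~\ref{Th:Main} proves its conclusion, without stabilizability, for all systems whose Mahler measure is below a number $\gamma>1$ determined by the weights alone. This includes all systems of spectral radius one, whatever their Jordan structure. Theorem~\ref{Th:Exact} evaluates $\gamma$ for reversible weights without negative eigenvalues and shows that, for each such weight matrix, no larger number will do. Theorem~\ref{Th:Switch} gives a threshold above one for uniformly jointly connected switching networks.

Two ingredients are borrowed. The division of the state among the agents is the multi-sensor observable decomposition of Mitra and Sundaram~\cite{Mitra}. The Mahler measure enters through the minimum-energy Riccati solution, as it does in control with limited information~\cite{Elia,Schenato} and in consensus of identical agents~\cite{You}. The new step is to describe the network, as seen from one agent, by a scalar analytic function, and to confine that function to a disc matched to the Riccati solution.

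\noindent\textit{\textbf{Mathematical Notations}}: Vectors and matrices are set in bold, and symmetric matrices are ordered in the semidefinite sense. Other symbols are as follows:
\begin{IEEEdescription}[\IEEEsetlabelwidth{$\mathsf{diag}\{\cdot\}$}]
\item[$\one$, $\be_l$] all-ones vector and $l^{\text{th}}$ coordinate vector
\item[$(\cdot)^{\{l,i\}}$] entry in row $l$ and column $i$
\item[$(\cdot)^{\dagger}$] Moore--Penrose inverse
\item[$\|\cdot\|$] Euclidean norm and its induced matrix norm
\item[$\rho(\cdot)$] spectral radius
\item[$\mah{\cdot}$] Mahler measure, $\prod_i\max\{1,|\lambda_i|\}$, taken over the eigenvalues with multiplicity
\item[$\diag{\cdot}$] block-diagonal arrangement
\item[$\col{\cdot}$] block-column arrangement
\item[$\otimes$] Kronecker product
\end{IEEEdescription}

\section{Preliminaries \& Background}

\subsection{Network Model}

The agents form the set $\mathcal{N}=\{1,\ldots,N\}$, with $N\geq2$. Agent $l$ receives from the agents in $\mathcal{N}_l$, and links may be directed. It assigns a weight $c_{l,i}\geq0$ to agent $i$, with $c_{l,i}=0$ for $i\notin\mathcal{N}_l$. The weights are prescribed and form the matrix $\bC$.

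\begin{assumption}
The matrix $\bC$ is primitive and $\bC\one=\one$.
\label{As:C}
\end{assumption}

Hence, there is a unique vector $\bp$, with entries $p_l>0$, such that $\bp^{\T}\bC=\bp^{\T}$ and $\bp^{\T}\one=1$. Let $\tilde{\bC}=\bC-\one\bp^{\T}$ and $\sigma=\rho(\tilde{\bC})$, so that $\sigma<1$. The weights are \emph{reversible} if $p_lc_{l,i}=p_ic_{i,l}$ for all $l$ and $i$. Symmetric weights are reversible. Reversible weights with all $c_{l,l}\geq1/2$ have no negative eigenvalues, by Gershgorin's theorem.

\subsection{Filtering Problem}

The state and the observation of agent $l$ obey
\begin{equation}
\mathbf{x}_{n+1}=\bA\mathbf{x}_n+\mathbf{v}_n,\qquad
\mathbf{y}_{l,n}=\bH_l\mathbf{x}_n+\mathbf{w}_{l,n}
\label{eq:Model}
\end{equation}
where $\bA$ and $\bH_l$ are constant real matrices.

\begin{assumption}
The noise sequences are zero-mean, white, mutually uncorrelated, and uncorrelated with the initial estimation errors. Their covariances are constant, that of $\mathbf{v}_n$ being $\boldsymbol{\Sigma}_{\mathbf{v}}$, and the initial errors have finite second moments.
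\label{As:Noise}
\end{assumption}

Let $\Hc=\col{\bH_l:l\in\mathcal{N}}$. The system is \emph{collectively detectable} if $\{\bA,\Hc\}$ is detectable, that is, if $\Hc$ annihilates no eigenvector of $\bA$ whose eigenvalue has modulus at least one. This is exactly the condition under which a fusion centre has a stabilizing constant gain.

\section{Distributed Filtering Framework}

\subsection{Filtering Operations and Error Dynamics}

As in~\cite{Talebi}, with the observation indexed by the state that it measures, agent $l$ computes
\begin{equation}
\begin{aligned}
\boldsymbol{\phi}_{l,n+1}&=(\bI-\bG_l\bH_l)\bA\hat{\mathbf{x}}_{l,n}+\bG_l\mathbf{y}_{l,n+1}\\
\hat{\mathbf{x}}_{l,n+1}&=\sum_{i\in\mathcal{N}_l}c_{l,i}\boldsymbol{\phi}_{i,n+1}.
\end{aligned}
\label{eq:Filter}
\end{equation}
For given weighting matrices $\bR_l>0$, the gains sought in~\cite{Talebi} have the form
\begin{equation}
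\bG_l=\bM_l\bH_l^{\T}\bR_l^{-1}.
\label{eq:Gain}
\end{equation}
Let $\mathbfcal{E}_n=\col{\mathbf{x}_n-\hat{\mathbf{x}}_{l,n}}$ and $\mathbfcal{P}=\diag{\bI-\bG_l\bH_l}$. From \eqref{eq:Model} and \eqref{eq:Filter},
\begin{multline}
\mathbfcal{E}_{n+1}=(\bC\otimes\bI)\big(\mathbfcal{P}(\bI\otimes\bA)\mathbfcal{E}_n+\mathbfcal{P}(\one\otimes\mathbf{v}_n)\\
-\col{\bG_l\mathbf{w}_{l,n+1}}\big).
\label{eq:Error}
\end{multline}
The filter is \emph{stable} if the transition matrix of \eqref{eq:Error} has spectral radius below one, which is the property asserted in~\cite{Talebi}. Under Assumption~\ref{As:Noise}, a stable filter is asymptotically unbiased, and its error covariance converges geometrically to a limit that does not depend on the initialization.

Without noise, $\bxi_n=(\bI\otimes\bA)\mathbfcal{E}_n$ satisfies
\begin{equation}
\bxi_{n+1}=(\bC\otimes\bA)\mathbfcal{P}\bxi_n
\label{eq:Prior}
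\end{equation}
and $\mathbfcal{E}_{n+1}=(\bC\otimes\bI)\mathbfcal{P}\bxi_n$. Thus, the filter is stable if and only if \eqref{eq:Prior} is exponentially stable.

The matrix $\bC$ will at times be replaced with a sequence $\{\bC_n\}$ of right-stochastic matrices taken from some family. A recursion is then \emph{uniformly stable} if $\|\bxi_n\|\leq K\delta^{n-k}\|\bxi_k\|$ for all $n\geq k$ and all $\bxi_k$, with $K$ and $\delta<1$ common to the family. For a single constant sequence, this is ordinary stability.

\subsection{Stability and Convergence Analysis}

A correction made by agent $l$ spreads through the network, and part of it returns to that agent. The deviation of the returning part from its long-run value is recorded by
\begin{equation}
f_l(t)=\frac{1}{p_l}\sum_{k\geq1}(\tilde{\bC}^{k})^{\{l,l\}}t^k
=\sum_{k\geq1}\Big(\frac{(\bC^{k})^{\{l,l\}}}{p_l}-1\Big)t^k
\label{eq:f}
\end{equation}
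which is analytic for $\sigma|t|<1$. A number $m>1$ is called \emph{admissible at agent $l$} if $m\sigma<1$ and there is a real $b$ with
\begin{equation}
|f_l(t)-b|\leq\frac{m}{m^2-1}\quad\text{for all complex }|t|\leq m.
\label{eq:Disc}
\end{equation}
The right side of \eqref{eq:Disc} decreases in $m$ and tends to infinity as $m$ decreases to one. Therefore, the admissible numbers form a nonempty interval with left endpoint one. Let $\gamma_l$ be its right endpoint, and define
\begin{equation}
\gamma=\min_{l\in\mathcal{N}}\gamma_l\in(1,\infty].
\label{eq:Gamma}
\end{equation}
This number depends only on $\bC$.

Two lemmas prepare the main result. The first is a form of a known bound for Riccati inequalities~\cite{Elia,Schenato}, proved here for completeness.

\begin{lemma}
Let $\{\bA,\bH\}$ be observable, let all eigenvalues of $\bA$ have modulus at least one, and let $m>|\det\bA|$. Then, there are $\tau>1$ and a real basis in which $\tau\|\bA\|\leq m$ and
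\begin{equation}
\tau^2\|\bA(\bz+\br)\|^2\leq\|\bz\|^2-\|\bPi\bz\|^2+m^2\|\bPi\bz+\br\|^2
\label{eq:Energy}
\end{equation}
for all complex $\bz$ and $\br$ with $\bPi\br=\br$. Here, $\bPi$ is the orthogonal projector onto the range of $\bH^{\T}$ in that basis.
\label{Lem:Energy}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{Lem:Energy}]
Choose $\tau>1$ so that $\bB=\tau\bA$ has $|\det\bB|\leq m$. The series
\[
\mathbf{W}=\sum_{k\geq1}(\bB^{-k})^{\T}\bH^{\T}\bH\bB^{-k}
\]
converges, is positive definite by observability, and satisfies $\bB^{\T}\mathbf{W}\bB=\mathbf{W}+\bH^{\T}\bH$. In a basis where $\mathbf{W}=\bI$, this reads $\bB^{\T}\bB=\bI+\bH^{\T}\bH$. The eigenvalues of this matrix are at least one and their product is at most $m^2$, so each is at most $m^2$. Consequently,
\[
\bB^{\T}\bB\leq(\bI-\bPi)+m^2\bPi
\]
which gives both claims.
\end{IEEEproof}

Next, let the system be collectively detectable, and divide the state as in~\cite{Mitra}. Let $\mathcal{V}_0$ be the real spectral subspace of $\bA$ for the eigenvalues of modulus at least one, and let
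\[
\mathcal{V}_l=\{\bz\in\mathcal{V}_{l-1}:\bH_l\bA^k\bz=\zero\text{ for all }k\geq0\}.
\]
These subspaces are invariant under $\bA$, and detectability gives $\mathcal{V}_N=\{\zero\}$. Choose a complement $\mathcal{X}_0$ of $\mathcal{V}_0$ in the state space, and a complement $\mathcal{X}_l$ of $\mathcal{V}_l$ in $\mathcal{V}_{l-1}$.

Relative to $\mathcal{X}_0\oplus\cdots\oplus\mathcal{X}_N$, the matrix $\bA$ is block lower triangular, with diagonal blocks $\bA_0,\ldots,\bA_N$ and $\rho(\bA_0)<1$. Empty blocks are ignored. The matrix $\bH_l$ vanishes on $\mathcal{X}_i$ for $i>l$, and its restriction to $\mathcal{X}_l$ is denoted by $\bar{\bH}_l$. For $\bz\in\mathcal{X}_l$, we have $\bH_l\bA^k\bz=\bar{\bH}_l\bA_l^k\bz$, so $\{\bA_l,\bar{\bH}_l\}$ is observable. For $l\geq1$, the eigenvalues of $\bA_l$ have modulus at least one, and
\begin{equation}
|\det\bA_l|\leq\prod_{i\in\mathcal{N}}|\det\bA_i|=\mah{\bA}.
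\label{eq:Load}
\end{equation}

\begin{lemma}
Let the system be collectively detectable. Fix a basis of each $\mathcal{X}_l$, and let $\bPi_l$ be the orthogonal projector onto the range of $\bar{\bH}_l^{\T}$. Suppose that, for each $l\in\mathcal{N}$ with a nonempty block, there is $\kappa_l>0$ for which
\begin{equation}
\begin{aligned}
\bxi_{n+1}&=(\bC_n\otimes\bA_l)(\bxi_n+\be_l\otimes\bu_n)\\
\bu_n&=-\kappa_l\bPi_l\bxi_{l,n}
\end{aligned}
\label{eq:Local}
\end{equation}
is uniformly stable over a given family of weight sequences, where $\bxi_n=\col{\bxi_{i,n}:i\in\mathcal{N}}$. Then, there are $\bM_l>0$ such that the gains \eqref{eq:Gain} make \eqref{eq:Prior} uniformly stable over that family.
\label{Lem:Reduce}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{Lem:Reduce}]
Let $\bM_l^{0}\geq0$ have $\kappa_l(\bar{\bH}_l^{\T}\bR_l^{-1}\bar{\bH}_l)^{\dagger}$ as its diagonal block of index $l$ and be zero elsewhere. With $\bM_l=\bM_l^0$, the matrix $\bG_l\bH_l$ vanishes outside block row $l$. In that row, it vanishes to the right of the diagonal and equals $\kappa_l\bPi_l$ on the diagonal.

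Now, group the entries of \eqref{eq:Prior} by subspace rather than by agent. The recursion becomes block triangular, with bounded off-diagonal blocks. Its diagonal blocks are the recursions \eqref{eq:Local} and the one driven by $\bC_n\otimes\bA_0$. The latter is uniformly stable, as products of stochastic matrices are bounded. By variation of constants, the whole recursion is uniformly stable, and it remains so under all sufficiently small perturbations of its transition matrices. Hence, $\bM_l=\bM_l^0+\varepsilon\bI$ serves for small $\varepsilon>0$. Returning to the original coordinates acts on $\bM_l$ by congruence, which preserves both positive definiteness and \eqref{eq:Gain}.
\end{IEEEproof}

\begin{theorem}
Let Assumption~\ref{As:C} hold and let $\mah{\bA}<\gamma$, as is always the case when $\rho(\bA)\leq1$. Then, the following are equivalent:
\begin{enumerate}
\item $\{\bA,\Hc\}$ is detectable;
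\item some constant gains make the filter \eqref{eq:Filter} stable;
\item there are $\bM_l>0$ such that the gains \eqref{eq:Gain} make the filter \eqref{eq:Filter} stable.
\end{enumerate}
\label{Th:Main}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{Th:Main}]
Clearly, 3) implies 2). If $\bA\bz=\lambda\bz$ and $\Hc\bz=\zero$, then \eqref{eq:Prior} maps $\one\otimes\bz$ to $\lambda(\one\otimes\bz)$ for all gains. Thus, 2) implies 1).

Assume 1) and fix $l\in\mathcal{N}$ with a nonempty block. By \eqref{eq:Load}, there is $m>|\det\bA_l|$ admissible at agent $l$. Take $b$ from \eqref{eq:Disc}, and take $\tau$, the basis, and $\bPi=\bPi_l$ from Lemma~\ref{Lem:Energy} applied to $\{\bA_l,\bar{\bH}_l\}$. Set
\begin{equation}
\alpha=\frac{m^2}{m^2-1},\quad\beta=\frac{m}{m^2-1},\quad\kappa_l=\frac{1}{p_l(\alpha-b)}.
\label{eq:Kappa}
\end{equation}
Since $f_l(0)=0$, we have $|b|\leq\beta<\alpha$, and so $\kappa_l>0$. By Lemma~\ref{Lem:Reduce}, it suffices to show that \eqref{eq:Local}, with $\bC_n=\bC$, has no eigenvalue $\lambda$ with $|\lambda|\geq1$.

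Suppose that $\bxi=\col{\bxi_i:i\in\mathcal{N}}$ is an eigenvector for such a $\lambda$. With $\bB=\bA_l/\lambda$ and $\bu=-\kappa_l\bPi\bxi_l$,
\begin{equation}
\bxi=(\bC\otimes\bB)(\bxi+\be_l\otimes\bu).
\label{eq:Eig}
\end{equation}
Let $\av=\sum_ip_i\bxi_i$ and $\br=p_l\bu$. Multiplying \eqref{eq:Eig} by $\bp^{\T}\otimes\bI$ gives
\begin{equation}
\av=\bB(\av+\br).
\label{eq:Mean}
\end{equation}
Subtracting \eqref{eq:Mean} from each block of \eqref{eq:Eig}, and using $\tilde{\bC}\one=\zero$, gives
\[
\bxi-\one\otimes\av=(\tilde{\bC}\otimes\bB)(\bxi-\one\otimes\av+\be_l\otimes\bu).
\]
As $\|\bB\|\leq m$ and $m\sigma<1$, it follows that
\begin{equation}
\bxi=\one\otimes\av+\sum_{k\geq1}\tilde{\bC}^k\be_l\otimes\bB^k\bu.
\label{eq:Series}
\end{equation}
In particular, $\bxi_l=\av+f_l(\bB)\br$. From \eqref{eq:Kappa}, we also have $(\alpha-b)\br=-\bPi\bxi_l$. Since $\bPi\br=\br$, these two relations yield
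\begin{equation}
\bPi\av+\alpha\br=\bPi\big(b\bI-f_l(\bB)\big)\br.
\label{eq:Loop}
\end{equation}

Von Neumann's inequality~\cite{Neumann} states that $\|g(\bB)\|\leq\max_{|t|\leq m}|g(t)|$ whenever $\|\bB\|\leq m$ and $g$ is analytic on a neighbourhood of the disc $|t|\leq m$. Therefore, \eqref{eq:Disc} and \eqref{eq:Loop} give $\|\bPi\av+\alpha\br\|\leq\beta\|\br\|$. Expanding the squares, and using $\beta^2=\alpha^2-\alpha$,
\begin{multline}
m^2\|\bPi\av+\br\|^2-\|\bPi\av\|^2\\
=(m^2-1)\big(\|\bPi\av+\alpha\br\|^2-\beta^2\|\br\|^2\big)\leq0.
\label{eq:Apollonius}
\end{multline}
Combining \eqref{eq:Mean}, $|\lambda|\geq1$, \eqref{eq:Energy}, and \eqref{eq:Apollonius},
\[
\tau^2\|\av\|^2\leq\tau^2\|\bA_l(\av+\br)\|^2\leq\|\av\|^2.
\]
Since $\tau>1$, this forces $\av=\zero$. Then, \eqref{eq:Apollonius} gives $\br=\zero$, and \eqref{eq:Series} gives $\bxi=\zero$, a contradiction.
\end{IEEEproof}

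\begin{rem}
No condition on $\boldsymbol{\Sigma}_{\mathbf{v}}$ was used. Moreover, for a collectively detectable system, the proof needs only $|\det\bA_l|<\gamma_l$ for each $l$, under some numbering of the agents. Thus, $\mah{\bA}$ may exceed $\gamma$ when the unstable modes are shared among several sensors. The gains are computed offline from the model and the weights. They differ from the gains of the coupled Riccati recursion in~\cite{Talebi}, for which no stability claim is made here.
\end{rem}

The threshold is evaluated next. For reversible weights, let $\mathbf{D}=\diag{p_l:l\in\mathcal{N}}$. The matrix $\bS=\mathbf{D}^{1/2}\bC\mathbf{D}^{-1/2}$ is then symmetric. With $|\bS|=(\bS^2)^{1/2}$ and $\bs_l=|\bS|^{1/2}\be_l$, define
\begin{equation}
\theta_l=\bigg\|\bS\Big(\bI-\frac{\bs_l\bs_l^{\T}}{\|\bs_l\|^2}\Big)\bigg\|,\qquad\theta=\max_{l\in\mathcal{N}}\theta_l.
\label{eq:Theta}
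\end{equation}
That is, $\theta_l$ is the norm of $\bS$ on the hyperplane $\bs_l^{\perp}$. Also, let
\[
h=\max_{l\in\mathcal{N}}h_l,\qquad h_l=\sum_{k\text{ odd}}\Big(\frac{(\bC^{k})^{\{l,l\}}}{p_l}-1\Big).
\]

\begin{theorem}
Let Assumption~\ref{As:C} hold with reversible weights. Then, $\gamma\geq1/\theta>1$, where $1/0=\infty$. If, in addition, $\bC$ has no negative eigenvalue, then:
\begin{enumerate}
\item $\gamma=1/\theta$;
\item for every real $a\geq\gamma$, there is a system with $\mah{\bA}=a$, with $\{\bA,\Hc\}$ observable, and with $\boldsymbol{\Sigma}_{\mathbf{v}}>0$, for which no constant gains make the filter \eqref{eq:Filter} stable;
\item if $\sigma>0$, then $1+1/(2h)\leq\gamma^2\leq1+1/h$.
\end{enumerate}
\label{Th:Exact}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{Th:Exact}]
Let $\mathbf{q}_1=\mathbf{D}^{1/2}\one,\mathbf{q}_2,\ldots,\mathbf{q}_N$ be orthonormal eigenvectors of $\bS$, with eigenvalues $\mu_1=1,\mu_2,\ldots,\mu_N$. Put $\omega_{l,i}=(\be_l^{\T}\mathbf{q}_i)^2$, so that $\omega_{l,1}=p_l$. Since $\mathbf{q}_1^{\T}\bs_l=\sqrt{p_l}\neq0$ and $|\mu_i|<1$ for $i\geq2$, we have $\bs_l\neq\zero$ and $\theta_l<1$. From \eqref{eq:f},
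\[
f_l(t)=\frac{1}{p_l}\sum_{i\geq2}\omega_{l,i}\frac{\mu_it}{1-\mu_it}.
\]
For $0\leq r<1$, the map $\zeta\mapsto\zeta/(1-\zeta)$ takes $|\zeta|\leq r$ onto the disc with centre $r^2/(1-r^2)$ and radius $r/(1-r^2)$. Adding these discs shows that $m>1$ is admissible at agent $l$ whenever $m\sigma<1$ and
\begin{equation}
\frac{1}{p_l}\sum_{i\geq2}\frac{\omega_{l,i}|\mu_i|}{1-m^2\mu_i^2}\leq\frac{1}{m^2-1}.
\label{eq:Secular}
\end{equation}

Now, let $1<m<1/\theta_l$ and $\bQ=\bI-m^2\bS^2$. The quadratic form of $\bQ$ is positive definite on $\bs_l^{\perp}$, so $\bQ$ has at least $N-1$ positive eigenvalues. The remaining one is $1-m^2<0$. Hence, $m\sigma<1$ and $\bQ$ is invertible.

Let $\br=\bQ^{-1}\bs_l$, so that $\br^{\T}\bQ\bz=0$ for all $\bz\in\bs_l^{\perp}$. Positive definiteness on $\bs_l^{\perp}$ implies $\br\notin\bs_l^{\perp}$. Thus, $\br$ and $\bs_l^{\perp}$ span the whole space and are orthogonal with respect to $\bQ$. As $\bQ$ has a negative eigenvalue,
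\[
0>\br^{\T}\bQ\br=\bs_l^{\T}\bQ^{-1}\bs_l=\frac{p_l}{1-m^2}+\sum_{i\geq2}\frac{\omega_{l,i}|\mu_i|}{1-m^2\mu_i^2}.
\]
Therefore, \eqref{eq:Secular} holds for all $1<m<1/\theta_l$, and $\gamma\geq1/\theta$.

From here on, let $\bS\geq0$. Choose $l$ with $\theta_l=\theta$, and take the scalar system with $\bA=a\geq1$, $\boldsymbol{\Sigma}_{\mathbf{v}}=1$, $\bH_l=1$, and $\bH_i=0$ for $i\neq l$. If agent $l$ uses the gain $g$, the transition matrix of \eqref{eq:Prior} is $a\bC(\bI-g\be_l\be_l^{\T})$. It is similar to $a\bS(\bI-g\be_l\be_l^{\T})$, which has the same eigenvalues as
\[
a\bS^{1/2}(\bI-g\be_l\be_l^{\T})\bS^{1/2}=a(\bS-g\bs_l\bs_l^{\T}).
\]
This last matrix is symmetric and agrees with $a\bS$ on $\bs_l^{\perp}$. Its spectral radius is thus at least $a\theta$, whatever $g$ is. No gain is stabilizing when $a\geq1/\theta$, so Theorem~\ref{Th:Main} gives $\gamma\leq1/\theta$. This proves 1) and 2).

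For 3), note that $h_l=p_l^{-1}\sum_{i\geq2}\omega_{l,i}\mu_i/(1-\mu_i^2)$. For $1<m<\gamma$, inequality \eqref{eq:Secular} holds at every agent, and its left side is at least $h_l$. This gives $\gamma^2\leq1+1/h$. On the other hand,
\[
h\geq\sum_{l}p_lh_l=\sum_{i\geq2}\frac{\mu_i}{1-\mu_i^2}>0
\]
so that $\mu_i^2\leq h(1-\mu_i^2)$ for $i\geq2$. With $m^2=1+1/(2h)$, it follows that $1-m^2\mu_i^2\geq(1-\mu_i^2)/2$. Thus, $m\sigma<1$, and the left side of \eqref{eq:Secular} is at most $2h=1/(m^2-1)$. This $m$ is admissible at every agent, which gives the lower bound.
\end{IEEEproof}

\begin{rem}
Outside the class of reversible weights without negative eigenvalues, $\gamma$ is not claimed to be exact. Some restriction on $\bA$ is nevertheless needed for every $\bC$ with $\sigma>0$. Let $\mu$ be an eigenvalue of $\bC$ of modulus $\sigma$. Take a real $\bA$ whose eigenvalues are simple and equal to $1$, $1/\mu$, and, if $\mu$ is not real, $1/\bar{\mu}$. Let $\bH_1$ be a single row with $\{\bA,\bH_1\}$ observable, and let the other $\bH_l$ vanish. The matrix $\bC\otimes\bA$ fixes two independent vectors, and some nonzero combination $\bxi$ of them has $\bH_1\bxi_1=0$. This vector is fixed by \eqref{eq:Prior} for all gains, although $\mah{\bA}\leq\sigma^{-2}$. The underlying need for detectability of $\{\bC\otimes\bA,\diag{\bH_l}\}$ is familiar from~\cite{Khan,Park}.
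\end{rem}

Finally, the weights are allowed to vary in a manner unknown to the designer. Assumption~\ref{As:C} is replaced with the following.

\begin{assumption}
Each $\bC_n$ is right-stochastic, and there are an integer $L\geq1$ and $\eta\in(0,1)$ such that all entries of $\bC_{n+L-1}\cdots\bC_n$ are at least $\eta$, for every $n$.
\label{As:Switch}
\end{assumption}

For instance, let all self-weights and all nonzero weights be at least $c>0$, and let the links used in any $T$ consecutive instants form a strongly connected directed graph. The set of agents reached from a given agent then grows in each window of length $T$ until it is all of $\mathcal{N}$. Hence, Assumption~\ref{As:Switch} holds with $L=(N-1)T$ and $\eta=c^L$.

\begin{theorem}
There is $\gamma_{*}>1$, depending only on $L$ and $\eta$, with the following property. If $\{\bA,\Hc\}$ is detectable and $\mah{\bA}<\gamma_{*}$, then there are $\bM_l>0$ such that the constant gains \eqref{eq:Gain} make \eqref{eq:Prior} uniformly stable over all weight sequences satisfying Assumption~\ref{As:Switch} with these $L$ and $\eta$.
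\label{Th:Switch}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{Th:Switch}]
Let $\bPsi_{n,k}=\bC_{n-1}\cdots\bC_k$, with $\bPsi_{k,k}=\bI$. As $n$ increases, the largest entry of each column does not increase and the smallest does not decrease. Their difference is multiplied by at most $1-\eta$ every $L$ steps. Hence, $\bPsi_{n,k}\to\one\bp_k^{\T}$, where $\bp_k^{\T}=\bp_{k+1}^{\T}\bC_k$, the entries of $\bp_k$ satisfy $\eta\leq p_{j,k}\leq1$, and
\begin{equation}
\big|\bPsi_{n,k}^{\{i,j\}}-p_{j,k}\big|\leq(1-\eta)^{\lfloor(n-k)/L\rfloor}.
\label{eq:Mix}
\end{equation}
Choose $\bar{m}>1$ so that $\Gamma=\sum_{k\geq1}(1-\eta)^{\lfloor k/L\rfloor}\bar{m}^k$ is finite. Next, choose $\kappa\in(0,1)$ so that $\nu=\eta(2/\kappa-1)$ exceeds $2\Gamma$. Lastly, choose $m\in(1,\bar{m}]$ with
\begin{equation}
(m^2-1)(1/\kappa+\Gamma)^2<\nu-2\Gamma
\label{eq:Choice}
\end{equation}
and set $\gamma_{*}=m$.

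Fix $l\in\mathcal{N}$ with a nonempty block, and apply Lemma~\ref{Lem:Energy} to $\{\bA_l,\bar{\bH}_l\}$ with this $m$. Consider \eqref{eq:Local} with $\kappa_l=\kappa$ and with $\bB=\tau\bA_l$ in place of $\bA_l$. It suffices to bound its solutions by a constant when $\sum_i\|\bxi_{i,0}\|\leq1$. Indeed, the solutions of \eqref{eq:Local} itself then decay as $\tau^{-n}$, the family of sequences is invariant under time shifts, and Lemma~\ref{Lem:Reduce} applies.

Put $\av_n=\sum_ip_{i,n}\bxi_{i,n}$ and $\bd_{i,n}=\bxi_{i,n}-\av_n$. Then, $\av_{n+1}=\bB(\av_n+p_{l,n}\bu_n)$ and
\begin{multline*}
\bd_{i,n}=\sum_{j}\big(\bPsi_{n,0}^{\{i,j\}}-p_{j,0}\big)\bB^n\bxi_{j,0}\\
+\sum_{k<n}\big(\bPsi_{n,k}^{\{i,l\}}-p_{l,k}\big)\bB^{n-k}\bu_k.
\end{multline*}
Fix a horizon $t$, and let $U=(\sum_{n\leq t}\|\bu_n\|^2)^{1/2}$. By \eqref{eq:Mix}, $\|\bB\|\leq\bar{m}$, and Young's convolution inequality, every agent $i$ satisfies
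\begin{equation}
\Big(\sum_{n\leq t}\|\bd_{i,n}\|^2\Big)^{1/2}\leq V,\qquad V=1+\Gamma+\Gamma U.
\label{eq:Young}
\end{equation}
Moreover, $\bPi_l\av_n=-\bu_n/\kappa-\bPi_l\bd_{l,n}$. Expanding the last term of \eqref{eq:Energy}, and using $\eta\leq p_{l,n}\leq1$, gives
\begin{multline*}
\|\av_{n+1}\|^2\leq\|\av_n\|^2+(m^2-1)\|\bPi_l\av_n\|^2\\
+m^2\big(2\|\bu_n\|\|\bd_{l,n}\|-\nu\|\bu_n\|^2\big).
\end{multline*}
Summing over $n\leq t$,
\[
\|\av_{t+1}\|^2\leq1+(m^2-1)\Big(\frac{U}{\kappa}+V\Big)^2+m^2(2UV-\nu U^2).
\]
The right side is a quadratic in $U$ whose coefficients depend only on $L$ and $\eta$. Its leading coefficient is negative by \eqref{eq:Choice}. As the left side is nonnegative, both $U$ and $\|\av_{t+1}\|$ are bounded independently of $t$ and of the weight sequence. By \eqref{eq:Young}, so are the $\bd_{i,t}$, and hence so is $\bxi_t$.
\end{IEEEproof}

\section{Worked Examples}

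First, the failure of \cite[Theorem~1]{Talebi} can be checked by hand. Take two agents with $c_{1,1}=c_{2,2}=3/4$, and let $\bA=2$, $\boldsymbol{\Sigma}_{\mathbf{v}}=1$, $\bH_1=1$, and $\bH_2=0$. All hypotheses of that theorem hold. With $s=1-\bG_1$, the characteristic polynomial of \eqref{eq:Prior} is
\[
\chi(z)=z^2-\tfrac{3}{2}(1+s)z+2s.
\]
Stability requires both $|2s|<1$ and $\chi(1)=(s-1)/2>0$, which is impossible. The argument in~\cite{Talebi} infers stability of the network from stability of each agent on the modes it detects. It does not account for the growth of a mode at the agents that cannot detect it.

Second, consider a complete graph with $\bC=\mu\bI+(1-\mu)\one\one^{\T}/N$ and $0<\mu<1$. Here, $f_l(t)=(N-1)\mu t/(1-\mu t)$, and \eqref{eq:Disc} gives
\begin{equation}
\gamma^2=\frac{1+(N-1)\mu}{\mu^2+(N-1)\mu}
\label{eq:Complete}
\end{equation}
which is exact by Theorem~\ref{Th:Exact}. For $\mu=1/2$, this is $\gamma^2=1+3/(2N-1)$. Thus, an arbitrarily mild instability can defeat a large network whose spectral gap is $1/2$. For a ring with self-weights $1/2$ and neighbour weights $1/4$, the eigenvalues are $\cos^2(\pi i/N)$ and $h=N^2/6+O(N)$. In this case, $\gamma-1$ is of order $N^{-2}$.

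Third, the Mahler measure in Theorem~\ref{Th:Main} cannot be replaced with the spectral radius. In \eqref{eq:Complete}, take $N=2$ and $\mu=10^{-4}$, so that $\gamma=100$. Let
\[
\bA=a\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad\bH_1=\begin{bmatrix}1&0\end{bmatrix},\quad\bH_2=\zero
\]
with $a=50<\gamma$, and put $a'=\mu a=0.005$. By the matrix determinant lemma, the characteristic polynomial of \eqref{eq:Prior} is
\[
\chi(z)=(z-a)^2(z-a')^2\big(1+g(z)+g(z/\mu)\big)
\]
where $g(z)=\frac12\bH_1(z\bI-\bA)^{-1}\bA\bG_1$. Writing $g(z)=g_1a/(z-a)+g_2a^2/(z-a)^2$ and evaluating at $a$ and $a'$ gives $\chi(a')=\mu^2\chi(a)$ and, if $\chi(a)\neq0$,
\[
\frac{a'\chi'(a')}{\chi(a')}=\frac{a\chi'(a)}{\chi(a)}-2\,\frac{1+\mu}{1-\mu}.
\]
If all four roots of $\chi$ were in the unit disc, then $\chi(a)\geq49^4$ and $a\chi'(a)/\chi(a)\geq200/51$. The two identities would give $\chi'(a')>21$, whereas the location of the roots gives $|\chi'(a')|\leq4(1.005)^3<5$. Therefore, no constant gains are stabilizing.

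Finally, the constant-velocity target model simulated in~\cite{Talebi} has all its eigenvalues equal to one. It is collectively detectable as soon as each position coordinate is measured by some agent. Theorems~\ref{Th:Main} and~\ref{Th:Switch} then provide stabilizing constant gains on every network satisfying Assumption~\ref{As:C} or Assumption~\ref{As:Switch}.

\section{Conclusion}

Distributed filters with scalar weights, constant gains, and one exchange per sample have been analysed. Collective detectability characterizes the existence of stabilizing gains whenever the Mahler measure of the system is below a threshold set by the weights. Such a threshold exceeds one for every primitive stochastic matrix, and also for switching weights with uniformly positive window products. For reversible weights without negative eigenvalues, its exact value is $1/\theta$. The exact value for other weights is not determined here.

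\end{document}
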